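# A Universal Quantum Speedup for Search with Duplicate Detection on Shallow Bounded-Degree State Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming, A\* and Branch-and-Bound with dominance pruning recognize states that they have already seen. The number $Q$ of distinct states they visit can be exponentially smaller than the search tree, so a quadratic quantum speedup of tree search can leave a quantum computer far behind them. We show that duplicate detection and quantum search can be combined. Consider a layered state graph of depth $d$, with constant in-degree and out-degree, given by successor and predecessor oracles. For every $\lambda>0$ there are an $\epsilon>0$ and a quantum algorithm that searches any such graph with $\tilde O(2^{\lambda d}+Q\,2^{-\epsilon d})$ queries, where $Q$ counts only the states reachable from the root. This is a polynomial speedup on every instance with $d=O(\log Q)$, whatever the shape of the graph. With quantum random-access memory, the same bound holds for running time. For polynomially bounded integer costs, the result extends to depth-first Branch-and-Bound with dominance pruning, measured against the states the classical solver actually explores. The exponent $\epsilon$ is very small, and the speedup is far from quadratic.

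## 1 Introduction

Exact methods for integer programming, scheduling and planning build a solution one decision at a time. Different sequences of decisions often lead to the same residual problem, or *state*. A solver that records states need not solve a residual problem twice. This idea appears as memoization in dynamic programming, as the closed list of A\*, and as dominance pruning in Branch-and-Bound [5].

Chakrabarti, Minssen, Yalovetzky and Pistoia [1] proposed that a quantum optimization algorithm should be compared with the classical solver on each individual input. They called an advantage of this kind a *universal speedup*, and gave near-quadratic ones for solvers that explore a tree. Their search heuristics see only the branch leading to a node, and their bound for Branch-and-Cut grows linearly with the number of global cuts. A solver with duplicate detection may share exponentially many facts between branches, so it falls outside that framework.

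The difference can be large. A binary problem on $n$ variables may have $2^{n/10}$ states and a search tree with $2^n$ nodes. Quantum tree search then takes about $2^{n/2}$ steps, the fifth power of the classical time. This paper gives a speedup over the number of states itself.

### 1.1 Classical Search with Duplicate Detection

**Definition 1.1 (State graph).** A *state graph* of depth $d$ and degree $b$ is a directed graph with layers $V_0,\dots,V_d$ and a root $r\in V_0$. Every edge goes from one layer to the next. Each state has a name of $\mathrm{poly}(d)$ bits, at most $b$ successors and at most $b$ predecessors. Oracles **branch** and **pred** list the successors and predecessors, and an oracle **goal** marks some states of $V_d$.

A state is *reachable* if there is a path to it from $r$. The oracle **pred** may return unreachable states, and it does not say which they are. The unreachable part can be arbitrarily larger than the reachable part. For example, in Subset Sum the predecessors of the partial sum $s$ after item $a$ are $s$ and $s-a$, whether or not these sums are attainable.

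For optimization, edges carry nonnegative integer costs, which the oracles return. A *solution* is a path from $r$ to $V_d$, and we assume that one exists. A further oracle gives a nonnegative integer $\mathrm{lb}(v)$ that is at most the cost of any path from $v$ to $V_d$. A *node* is a path from $r$. If it ends in $v$ and has accumulated cost $g$, its *bound* is $g+\mathrm{lb}(v)$.

*Depth-first Branch-and-Bound with dominance pruning* and integer gap $\tau\ge0$ visits the children of a node in an order computed from that node in polynomial time. It keeps an incumbent value, initially $\infty$, and discards a node in two cases:

1. Its bound is at least the incumbent minus $\tau$.
2. A node with the same state and no larger accumulated cost has been explored.

Otherwise it explores the node. An explored solution becomes the incumbent. The final incumbent is at most $\mathrm{OPT}+\tau$.

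### 1.2 Discussion of Existing Results

Quantum backtracking [2, 4] and quantum Branch-and-Bound [1, 3] cost about the square root of the tree size. A quantum walk can also run on the state graph itself [6]. It gives a quadratic speedup if all predecessors are reachable, which is the assumption made on acyclic graphs in [4]. Without it, the walk follows edges backward into unreachable states and tests undirected connectivity instead.

The closest results are the dynamic programming algorithms of Ambainis et al. [7]. They include a $\tilde O(1.817^n)$ algorithm for directed paths in a subgraph of the $n$-cube, and have been extended to lattices [8] and to time–space tradeoffs [9]. These algorithms use a known graph whose outer layers are exponentially narrower than its middle ones. They do not give a speedup for arbitrary graphs with layers of equal width. Their graphs have degree growing with $n$, so their results and ours are incomparable.

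For a subgraph of an arbitrary known graph with $N$ edges and depth $d$, Ambainis's walk [10] gives the exponent $d/(d+1)$. The algorithm for linear-size circuits in [11] has an exponent that approaches 1 exponentially fast in the depth. The savings for directed path detection in [12] also decay exponentially with the path length. None of these gives a polynomial saving at depth $\log N$, the least order of depth at which a bounded-degree search can reach $N$ states. We know of no earlier bound $Q^{1-\Omega(1)}$ for general state graphs of depth $C\log Q$ with $C$ a large constant.

### 1.3 Contributions of This Work

Throughout, $b\ge2$ and $\lambda$ are constants. The notation $\tilde O$ hides a polynomial in $d$ that may depend on them. *Negligible* means $2^{-\Omega(d^2)}$. We count *steps*: oracle queries, elementary gates and quantum random-access gates. Every step bound is therefore also a query bound, and the query bound needs no assumption about memory.

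**Graph search.** Our main result is the following.

**Theorem 1.2 (Universal Speedup for Graph Search).** For every $b$ and $\lambda>0$ there are an $\epsilon>0$ and a quantum algorithm with the following guarantee. Given a state graph of depth $d$ and degree $b$ with $Q$ reachable states, it decides whether a goal is reachable in
$$\tilde O\big(2^{\lambda d}+Q\,2^{-\epsilon d}\big)$$
steps, except with negligible probability. The algorithm is not given $Q$. One can take $\epsilon=\kappa^{-O(\kappa)}$, where $\kappa=2+O(\log b/\lambda)$.

In particular, for every constant $C$ there is an $\epsilon'>0$ such that all instances with $d\le C\log_2Q$ are solved in $\tilde O(Q^{1-\epsilon'})$ steps.

The last statement follows from $\lambda=1/(2C)$ and $Q\le b^{d+1}$. A classical algorithm needs $\Omega(Q/d)$ queries in the worst case, since one goal may be hidden among $Q/d$ final states.

**Branch-and-Bound with dominance.** A classical solver may be lucky and stop long before seeing every reachable state. The speedup survives this.

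**Theorem 1.3 (Universal Speedup for Dominance Pruning).** Let $b,\lambda,\epsilon$ be as above. Consider a state graph in which every solution costs at most a known $c_{\max}$, with $1\le c_{\max}\le2^d$. Fix a gap $\tau$ and a rule for ordering children. A quantum algorithm returns a solution of cost at most $\mathrm{OPT}+\tau$ in
$$\tilde O\big(c_{\max}^2\,(2^{\lambda d}+Q\,2^{-\epsilon d})\big)$$
steps, except with negligible probability. Here $Q$ is the smaller of:

- (a) the number of distinct states explored on this instance by depth-first Branch-and-Bound with dominance pruning;
- (b) the number of states $v$ with $\mathrm{dist}(r,v)+\mathrm{lb}(v)\le\mathrm{OPT}$.

Quantity (b) is the usual bound, ties included, on the states expanded by A\*.

**Dynamic programming.** Two standard tables illustrate the result.

**Corollary 1.4.** For every $\lambda>0$ there is an $\epsilon>0$ such that the following problems have bounded-error algorithms with quantum random-access memory.

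1. Let $A$ and $t$ be nonnegative and integral, with $\mathrm{poly}(n)$ bits in total. Whether $Ax=t$ has a solution $x\in\{0,1\}^n$ can be decided in time $\tilde O(2^{\lambda n}+2^{-\epsilon n}\prod_i(t_i+1))$.
2. Given an $n$-vertex graph and a path decomposition of width $p$, the size of a maximum independent set can be computed in time $\tilde O(2^{\lambda n}+2^{p-\epsilon n})$.

**Borrowed ideas.** Guessing a class of vertices at each of several checkpoints comes from Barnes, Buss, Ruzzo and Schieber [13]; Jeffery and Pass [14] build a quantum tradeoff on that work. Random hubs for reachability go back to Ullman and Yannakakis [15]. Lemma 2.3 uses the nested circuits of variable-time amplitude amplification [16]. It shares with [11] the idea of removing expensive cases before searching.

## 2 Proofs of Results

Section 2.1 lists the primitives we use. Section 2.2 defines an amortized data structure and states our main technical result, Theorem 2.2. Sections 2.3–2.5 derive the results above from it, and Section 2.6 proves it. We assume that $d$ is sufficiently large, and round $b$ up to a power of two.

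### 2.1 Quantum Preliminaries

A *procedure* is a classically controlled program that may apply gates, measure and query the oracles. It may also use the random-access gate of [10], which swaps a register with the memory cell at an address held in superposition. It begins and ends with a classical memory. Its *record* is its sequence of measurement outcomes.

**Primitive 1 (Coherent Simulation).** The first $S$ steps of a procedure can be run as a unitary circuit of $\tilde O(S)$ steps, on a blank workspace of $\tilde O(S)$ qubits, without changing the memory. To do so, defer measurements by copying to fresh cells. Send all writes to a private trie, which is consulted before the memory. The simulation can later be extended. We *commit* an execution by completing it, measuring its record, and applying its writes to the memory. We nest this construction only a constant number of times.

**Primitive 2 (Amplitude Amplification [17]).** Suppose the marked part of $\mathcal B|0\rangle$ has norm $\sin\theta>0$. For odd $\rho$, a circuit with $\rho$ uses of $\mathcal B^{\pm1}$, interleaved with reflections, multiplies that part by $\sin(\rho\theta)/\sin\theta$.

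**Primitive 3 (Random Labels).** If an algorithm makes at most $q$ quantum queries to a uniformly random function, then a $2q$-wise independent function gives the same output distribution [18]. For each constant $\zeta>0$, such a function on $\mathrm{poly}(d)$-bit names can be sampled in $\tilde O(q^{1+\zeta})$ steps and evaluated in $\tilde O(1)$ steps, for $q\le2^{O(d)}$. Following Siegel [19], one XORs random table entries over the neighbors of the name in an explicit lossless expander [20].

We also use Finner's inequality [21], in the manner of [22]. Suppose that $Y_1,Y_2,\dots$ are functions of independent variables, and each variable affects at most $R$ of them. Then
$$\mathbb E\exp\Big(\sum_iY_i/R\Big)\le\prod_i\big(\mathbb E\,e^{Y_i}\big)^{1/R}.\tag{1}$$

### 2.2 Amortized Reporting Framework

Fix a state graph with $Q$ reachable states. A *strip* of length $w$ consists of $w+1$ consecutive layers. Let $H$ be a set of *targets* in its last layer, with membership testable in $\tilde O(1)$ steps.

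**Definition 2.1 (Reporter).** A *reporter* for the strip is a data structure with an initially empty classical memory and access to random labels. Its operation $\mathrm{Report}(u)$ is called on distinct reachable states $u$ of the first layer, and emits targets in nonempty batches. Certain events in its record are designated *faults*. It is an *$(\alpha,\epsilon)$-reporter* if, for all but a negligible fraction of labelings, the following hold for every $H$.

1. After any fault-free history, the next call has a fault with negligible probability.
2. In a fault-free history, $\mathrm{Report}(u)$ emits exactly those targets reachable from $u$ that were not emitted earlier.
3. At any moment of any fault-free history, with $n$ calls begun and $m$ batches emitted, the number of steps taken is
$$\tilde O\big((n+m)\,b^{\alpha w}+Q\,b^{-\epsilon w}\big).$$

The term involving $Q$ is paid once over the whole history. Condition 3 covers even very unlikely histories. This matters because we will use amplitude amplification to select them.

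**Theorem 2.2 (Reporters with Arbitrarily Small Exponent).** For every integer $\kappa\ge2$ there are $\epsilon_\kappa=\kappa^{-O(\kappa)}$, with $\epsilon_\kappa\le 2/\kappa$, and an integer $K_\kappa$ such that the following holds. Every strip of length $w=\Omega(d)$ divisible by $K_\kappa$ has a $(2/\kappa,\epsilon_\kappa)$-reporter.

### 2.3 Universal Speedup for Graph Search

**Proof of Theorem 1.2.** Let $\kappa=\max(2,\lceil4\log_2b/\lambda\rceil)$. Append a short path to each final state so that $K_\kappa$ divides $d$. This multiplies $Q$ by a constant. Use the whole graph as the strip and the goals as the targets. Run $\mathrm{Report}(r)$ until it emits a batch or returns. With random labels, this decides the problem within
$$q_0=\tilde O(b^{2d/\kappa}+Qb^{-\epsilon_\kappa d})$$
steps, except with negligible probability.

To supply the labels, run the algorithm with budgets $q=1,2,4,\dots$, each time using Primitive 3 with $\zeta=\epsilon_\kappa/2$. Except with negligible probability, no attempt answers wrongly and the first attempt with $q\ge q_0$ answers. Since $q_0=\tilde O(b^d)$, the total cost is
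$$\tilde O(q_0b^{\zeta d})=\tilde O(b^{4d/\kappa}+Qb^{-\epsilon_\kappa d/2}).\qquad∎$$

### 2.4 Universal Speedup for Branch-and-Bound with Dominance

**Proof of Theorem 1.3.** For an integer $\theta\in[0,c_{\max}]$, let $G_\theta$ have the vertices $(v,g)$ with $g\ge0$ and $g+\mathrm{lb}(v)\le\theta$. An edge $v\to v'$ of cost $a$ gives edges $(v,g)\to(v',g+a)$. The root is $(r,0)$, and every final vertex is a goal. This graph has degree at most $b$. It has a reachable goal exactly when $\mathrm{OPT}\le\theta$.

For budgets $q=1,2,4,\dots$ and every $\theta$, do the following. Each use of Theorem 1.2 is padded to depth $d$ and cut off after $q$ steps.

1. Search $G_\theta$ from its root. If the answer is "no", record the lower bound $\theta+1$.
2. Descend from the root of $G_\theta$. At each vertex, search from its children in the solver's order, and move to the first child whose search does not answer "no". If the descent reaches a goal, record the solution.

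Start with the lower bound 0. Stop when a recorded solution is within $\tau$ of a recorded lower bound. If no search errs, the output is correct. It suffices to show that the algorithm stops at some budget $q=\tilde O(2^{\lambda d}+c_{\max}Q2^{-\epsilon d})$. Such a budget completes every search whose reachable vertices involve at most $Q$ states.

In case (b), this includes every search with $\theta\le\mathrm{OPT}$. We therefore obtain both the lower bound $\mathrm{OPT}$ and an optimal solution.

In case (a), let $\pi$ be the solver's final solution and $z$ its cost. We use the following observation. Suppose the solver has finished with a node $u$ of bound at most $\theta$, and has not yet discarded any node of bound at most $\theta$ by rule 1. Then for every $(v,g)$ reachable from $u$ in $G_\theta$, it has explored and finished a node with state $v$ and accumulated cost at most $g$. This follows by induction along a path. At each step the relevant node is either explored or dominated. A dominating node lies in the same layer, so it is already finished.

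The incumbent is never below $z$. So if $\theta=z-\tau-1$ is nonnegative, the observation applies to the root with this $\theta$. The search of $G_\theta$ then involves only explored states and finds no goal. We obtain a lower bound of at least $z-\tau$.

Now take $\theta=z$. Since $\pi$ survived rule 1, no node of bound at most $z$ was discarded by that rule before $\pi$ was found. The observation therefore applies to every earlier sibling, in $G_z$, of a node of $\pi$. Searches from these siblings involve only explored states. They answer "no", since an earlier solution of cost at most $z$ would have caused $\pi$ to be discarded. A search from a node of $\pi$ never answers "no". Hence the descent follows $\pi$, and the algorithm stops. ∎

### 2.5 Speedup for Dynamic Programming

**Proof of Corollary 1.4.** For the first problem, the states in layer $i$ are the vectors $0\le s\le t$. An edge adds either zero or the next column of $A$.

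For the second, write the decomposition as $2n$ operations, each introducing or forgetting one vertex. A state is an independent subset of the current bag, together with the number of vertices chosen so far. We try each possible final count.

Both graphs have degree 2 and efficient oracles, so Theorem 1.2 applies. ∎

### 2.6 Construction of Reporters

We prove Theorem 2.2 by induction on $\kappa$. For $\kappa=2$, classical enumeration of the descendants of $u$ is a $(1,1)$-reporter. Now assume that $(\alpha,\epsilon)$-reporters exist with $\alpha=2/\kappa$ and $\epsilon=\epsilon_\kappa$. We call them *inner* reporters.

**Outline of Proof.** We cut the strip into many short windows. A random fraction of the states between windows are *hubs*. They are sparse enough that inner reporters can propagate reachability from hub to hub in far fewer than $Q$ steps.

A path to a target will mostly miss the hubs. A *run* therefore guesses one digit per window, and uses it to select a small fraction of the other states. The number of guesses is only slightly more than $b^{\alpha\cdot\text{length}}$. If $\Gamma$ exceeds this number, then quantum search over all guesses and $\Gamma$ starting points costs about $\Gamma$. So we can afford to enumerate an additional $\log_b\Gamma$ layers at the start, and this lowers the exponent.

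There are two obstacles. First, a single run may discover a huge region. Lemma 2.3 finds such runs and commits them, so their cost is paid only once. Second, a selected non-hub state is much more expensive to process than a hub. Lemma 2.5 shows that such states are rare over every possible sequence of runs.

**Parameters.** Set
$$\gamma=\frac1{2\kappa^2},\qquad D=6\kappa^2,\qquad J=15\kappa^3,\qquad k=(\kappa-1)J,\qquad \ell=\frac w{(\kappa+1)J}.$$
Choose $K_{\kappa+1}$ so that $2\kappa^2K_\kappa$ divides $\ell$. Then the following are powers of two:
$$U=b^\ell,\qquad \Delta=U^{\alpha+\gamma},\qquad L=U^\gamma,\qquad P=\Delta L,\qquad \Gamma=U^{2J}=b^{2w/(\kappa+1)}.$$
Note that $U=2^{\Theta(d)}$ and $L^D=U^3$. Also $(\alpha+2\gamma)k\le2J-J/\kappa$ and $J/\kappa\ge2D+11$, so
$$U^{2D+11}P^k\le\Gamma.\tag{2}$$

Let $C_0$ be the layer at distance $2J\ell$ from the start of the strip. Let $C_1,\dots,C_k$ follow at intervals of $\ell$, so that $C_k$ is the last layer. From now on, $x\in C_{t-1}$ is a *parent* of $z\in C_t$, and $z$ a *child* of $x$, if there is a path from $x$ to $z$. A state has at most $U$ parents and $U$ children. Either list can be computed in $\tilde O(U)$ steps.

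#### 2.6.1 Amortized Quantum Search

**Lemma 2.3.** Let $(O_x)_{x\in X}$ be procedures acting on the memory, each of which ends by declaring itself *useful* or not. Let $|X|\le2^{O(d)}$ be a power of two, let $c\le2^{O(d)}$, and let $\rho=2^{\Theta(d)}$ be odd. There is a procedure Search that works in passes. Each pass either commits one execution of some $O_x$ or answers "none". Search stops after a useful commit or a "none", and satisfies:

- (a) Every committed execution that is not useful takes more than $c$ steps.
- (b) Search takes $\tilde O(\rho^3(c\sqrt{|X|}+T))$ steps, where $T$ is the total number of steps of the committed executions.
- (c) If some $O_x$ is useful with probability at least $1/2$ on the current memory, the pass answers "none" with probability at most $e^{-d^2}$.
- (d) A pass commits a given record with at most $2^{O(d)}$ times the probability of that record in a plain execution with uniform $x$.

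*Proof.* Call an execution *live at time $S$* if it has not halted within $S$ steps, or has halted and is useful. Let $\mathcal B_0$ prepare a uniform superposition over $x$ and simulate $O_x$ for $c$ steps. Let $\mathcal B_{i+1}$ apply Primitive 2 to $\mathcal B_i$, marking the executions live at time $c\rho^i$, and then extend the simulation to time $c\rho^{i+1}$. Let $h$ be the least integer with $(\rho/2)^h\ge\sqrt{|X|}$. Then $h=O(1)$, and $\mathcal B_i$ costs $\tilde O(c\rho^i)$ for $i\le h$.

A pass considers $i=0,\dots,h$ in order. For each $i$, it repeats the following trial $\rho^2d^2$ times: run $\mathcal B_i$ and measure whether the execution is live at time $c\rho^i$. At the first live outcome, it commits that execution and ends. If there is no live outcome, it answers "none".

Let $p_i$ be the probability that a plain execution is live at time $c\rho^i$. The live part of $\mathcal B_i|0\rangle$ is a scalar multiple $\mu_i$ of the live part of the plain execution. Its norm is thus $a_i=|\mu_i|\sqrt{p_i}$. We have $\mu_0=1$ and $|\mu_{i+1}|\le\rho|\mu_i|$, which gives (d).

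If $a_i\le1/\rho$, then $\rho\arcsin a_i\le\pi/2$, and so $|\mu_{i+1}|\ge(\rho/2)|\mu_i|$. Under the hypothesis of (c), every $p_i$ is at least $1/(2|X|)$. Therefore either $a_i>1/\rho$ for some $i<h$, or $a_h\ge1/\sqrt2$. This gives (c).

A pass ending at level $i$ spends $\tilde O(c\rho^{i+2})$ steps on trials. If it commits an execution that is not useful, that execution takes more than $c\rho^i$ steps. This gives (a), and charges the pass to $T$. The trials of the final pass cost $\tilde O(c\rho^{h+2})=\tilde O(\rho^3c\sqrt{|X|})$. This gives (b). ∎

#### 2.6.2 Runs

Give each state $z$ three independent random labels:

- a bit that makes it a *hub* with probability $1/\Delta$;
- a uniform digit $\mathrm{dig}(z)\in[P]$;
- a uniform word $\mathrm{word}(z)\in[P]^k$.

The memory holds a set $A\subseteq C_1\cup\dots\cup C_k$ of reachable states, initially empty. A state is *covered* if it has a parent in $A$.

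A *run* is specified by a reachable state $y\in C_s$, with $s\ge1$, and a guess $\xi\in[P]^k$. It does nothing if $y\in A$, or if $s>1$ and $y$ is not covered. Otherwise it builds sets $F_s,\dots,F_k$, whose elements have *ages*, and adds them to $A$. Call a state *free* if it was not covered when the run began.

Start with $F_s=\{y\}$, where $y$ has age 0. A state $x\in F_t$ of age $a$ is *awake* if $\mathrm{word}(x)$ agrees with $\xi$ in positions $t-a+1,\dots,t$. States of age 0 are always awake.

For $t>s$, a state $z\in C_t$ is *new* if it is free and has a parent in $F_{t-1}$. Its *owner* is its oldest parent in $F_{t-1}$, with ties broken by name. The set $F_t$ consists of:

1. the new hubs, each with age one more than its owner;
2. the *seeds*, each with age 0. These are the new non-hubs $z$ that have an awake owner and satisfy $\mathrm{dig}(z)=\xi_t$.

Every state of $A$ outside $C_1$ is covered. Hence a state enters $A$ at most once, and is new in at most one run.

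Say that $z\in C_{t+a}$ *follows* $x\in C_t$ if there is a chain of children $x=z_0,z_1,\dots,z_a=z$ in which $z_1,\dots,z_a$ are free hubs. Induction on $a$ gives the following rule for $t\ge s$.

> **Age rule.** A state $z$ lies in $F_{t+a}$ with age at least $a$ if and only if it follows some $x\in F_t$. Its age is then $a$ plus the largest age of such an $x$.

**Lemma 2.4 (Some guess succeeds).** Let $y_s,\dots,y_k$ be a chain of children, with $y_t\in C_t$. Suppose that $y_s\notin A$ is reachable and is covered or lies in $C_1$. Suppose also that $y_{s+1},\dots,y_k$ are not covered. Then for every labeling there is a $\xi$ such that the run $(y_s,\xi)$ has $y_k\in F_k$.

*Proof.* We show by induction on $t$ that some $\xi$ gives $y_t\in F_t$. Suppose $\xi$ gives $y_{t-1}\in F_{t-1}$. Then $y_t$ is new, and if it is a hub we are done. Otherwise let $x$ be its owner, of age $a$. Overwrite positions $t-a,\dots,t-1$ of $\xi$ with those of $\mathrm{word}(x)$, and set $\xi_t=\mathrm{dig}(y_t)$.

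This leaves $F_{t-1-a}$ and its ages unchanged. By the age rule, it also leaves unchanged the elements of $F_{t-1}$ of age at least $a$, and their ages. So $x$ is still the owner of $y_t$. It is now awake, and $y_t$ is a seed. ∎

**Lemma 2.5 (Few states are awake).** Except with negligible probability over the labels, the following holds for all $n\ge1$. Every sequence of $n$ runs starting from $A=\emptyset$ has $O(nU^{D+1}+Q/U^3)$ awake states in total.

*Proof.* First fix a sequence of pairs $(y,\xi)$ and a checkpoint $j$. Reveal the hub bit and digit of a state when it becomes new. Reveal its word when it is first needed to decide whether the state is awake. At the start of each run, the labels of the free states beyond $C_1$ are then unrevealed.

A run starting at $s>j-D$ has $|F_j|\le U^D$. Consider a run with $s\le j-D$. Condition on everything revealed up to the construction of $F_{j-D}$ and its ages. For a free $z\in C_j$, let $\pi_a$ be the conditional probability that $z\in F_j$ with age $a$, and let $\pi=\sum_a\pi_a$.

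*Young states are rarer than old ones.* We claim that for $0\le a<D$,
$$\pi_a\le\sum_{i\ge1}L^{-i}\pi_{a+i}.\tag{3}$$

Put $t=j-a$. Condition further on everything revealed up to the construction of $F_{t-1}$, and on the hub bits in $C_{t+1},\dots,C_j$. The words of the states in $F_{t-1}$ remain unrevealed. Let $Z$ be the set of new states in $C_t$ that $z$ follows. For $x\in Z$, let $i(x)$ be one more than the age of its owner. Put $q=(1-1/\Delta)^{|Z|}$.

By the age rule, $z$ gets age exactly $a$ only if $Z$ contains no hub and at least one seed. This has probability at most $q\sum_{x\in Z}P^{-i(x)}$.

On the other hand, with probability at least $q/\Delta$, a given $x$ is the only hub in $Z$. In that event $z$ gets age exactly $a+i(x)$. These events are disjoint for different $x$. Since $\Delta P^{-i}\le L^{-i}$ for $i\ge1$, averaging proves (3).

Downward induction on $a$ in (3) gives $\pi_a\le(2/L)^{D-a}\pi$ for $0\le a\le D$. Indeed, the $i$-th term of the sum is at most $2^{-i}(2/L)^{D-a}\pi$. Therefore
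$$\Pr[z\in F_j\text{ and }z\text{ is awake}]=\sum_aP^{-a}\pi_a\le\beta\pi,\qquad \beta=3(2/L)^D=O(U^{-3}).$$

*Concentration.* Define
$$Y_z=\mathbf 1[z\in F_j\text{ and }z\text{ is awake}]-2\beta\,\mathbf 1[z\in F_j].$$
Then
$$\mathbb E\,e^{Y_z}\le1-\pi+\pi e^{-2\beta}(1+2\beta)\le1.$$
Under our conditioning, $Y_z$ depends only on the labels of $z$ and of its ancestors in $C_{j-D},\dots,C_{j-1}$. Each label thus affects at most $R=U^D$ of the $Y_z$. By (1), the conditional expectation of $\exp(\sum_zY_z/R)$ is at most 1.

By the tower property, the product of these quantities over all such runs also has expectation at most 1. The sets $F_j$ of different runs are disjoint and consist of reachable states, so their sizes sum to at most $Q$. By Markov's inequality, except with probability $e^{-nU}$, the number of awake states in $C_j$ is at most
$$nU^D+2\beta Q+nU^{D+1}.$$

Finally, there are at most $(QP^k)^n=e^{O(dn)}$ sequences of length $n$, while $U=2^{\Theta(d)}$. A union bound over sequences, $n$ and $j$ completes the proof. ∎

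**Implementing a run.** For $2\le t\le k$, keep an inner reporter for the strip from $C_{t-1}$ to $C_t$, whose targets are the hubs. Its memory is part of ours. To build $F_t$, take the states $x\in F_{t-1}$ by decreasing age, and then by name, and do the following.

1. Submit $x$ to the inner reporter. Every state of $A\cap C_{t-1}$ from earlier runs has already been submitted. So the output is exactly the set of new hubs owned by $x$.
2. If $x$ is awake, list its children and all their parents. A child is new and owned by $x$ exactly when none of its parents was submitted before $x$. This finds the seeds owned by $x$ in $\tilde O(U^2)$ steps.

Step 2 is the only use of the predecessor oracle.

Call a labeling *good* if three conditions hold: the conclusion of Lemma 2.5, Definition 2.1 for each inner reporter, and that at most $2Q/\Delta+U$ reachable states are hubs. By a Chernoff bound for the last condition, all but a negligible fraction of labelings are good. Put
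$$\eta=\min(\epsilon,\gamma),\qquad c=U^{D+4}.$$

**Lemma 2.6 (Amortized cost of runs).** For a good labeling, any $n$ consecutive runs starting from the empty memory, with no inner fault, take at most $nc/2+B$ steps, where $B=\tilde O(QU^{-\eta})$. The last run may be incomplete.

*Proof.* Every state of $A$ is a hub or is awake in the run that adds it. Hence
$$|A|=O(Q/\Delta+nU^{D+1}+Q/U^3).$$
The inner reporters receive at most $|A|$ calls and emit at most $|A|$ batches. They therefore take $\tilde O(|A|U^\alpha+QU^{-\epsilon})$ steps. By Lemma 2.5, step 2 takes $\tilde O(nU^{D+3}+Q/U)$ steps in total. The remaining bookkeeping takes $\tilde O(|A|+nU)$ steps. Since $U^\alpha/\Delta=U^{-\gamma}$, the sum is $\tilde O(nU^{D+3}+QU^{-\eta})$. ∎

#### 2.6.3 Main Proof

**Proof of Theorem 2.2.** Let $\rho$ be the least odd integer above $U^{\eta/6}$. The new reporter is the following.

> **Algorithm: Report$(u)$**
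>
> 1. List the set $W_0$ of descendants of $u$ in $C_0$. It has at most $\Gamma$ elements.
> 2. For $t=0,\dots,k-1$:
>    - If $t\ge1$, let $W_t$ be the states of $C_t$ added to $A$ during this call.
>    - Split $W_t$ into $\lceil|W_t|/\Gamma\rceil$ groups of size $\Gamma$, padding the last with dummies.
>    - For each group, let $X=\text{group}\times[U]\times[P]^k$. The procedure $O_{(x,i,\xi)}$ performs the run $(y,\xi)$ from the $i$-th child $y$ of $x$, if there is one. It is useful if $F_k\cap H\ne\emptyset$.
>    - Repeat Search on $X$ until it answers "none". After each useful commit, emit the batch $F_k\cap H$.

Phase $t$ adds states only to checkpoints after $C_t$. So $W_t$ is complete when phase $t$ begins.

A *fault* is an inner fault in a committed execution, or an answer "none" when some run indexed by $X$ would be useful. Fix a good labeling.

**Correctness.** Assume that no fault occurs. Every state added during $\mathrm{Report}(u)$ is reachable from $u$, and a target is emitted exactly when it enters $A$. It remains to show, by induction on the calls, that every target reachable from $u$ is in $A$ when the call ends.

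Suppose that a target $y_k$ is missed. Take a chain of children $y_0,\dots,y_k$ with $y_0\in W_0$. Let $s$ be the largest index such that $y_s$ is covered at the end of the call, or $s=1$ if there is none. Then $y_s\notin A$, since either $s=k$ or $y_{s+1}$ is uncovered.

If $s=1$, let $x=y_0$. Otherwise let $x\in A$ be a parent of $y_s$. This $x$ cannot have entered $A$ in an earlier call, because $y_k$ would then be in $A$ by induction. In both cases $x\in W_{s-1}$.

The set $A$ only grows. So the hypotheses of Lemma 2.4 held when Search answered "none" for the group of $x$. That answer was a fault, a contradiction.

**Complexity.** Consider a fault-free history with $n\ge1$ calls begun and $m$ batches emitted. Let $T$ be the number of steps of the committed runs, including one that may be in progress. At most $m+1$ of them are useful. By Lemma 2.3(a), there are at most $T/c$ others. Lemma 2.6 gives $T\le(m+1+T/c)\,c/2+B$, that is,
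$$T\le(m+1)c+2B.$$

By (2) and $\rho^3\le U$,
$$\rho^3c\sqrt{|X|}\le\sqrt{\Gamma\,U^{2D+11}P^k}\le\Gamma.$$

Each completed Search emits a batch or finishes a group. Since $|A|\le T$, there are at most $nk+T/\Gamma$ groups. Step 1 costs $\tilde O(\Gamma)$ per call. By Lemma 2.3(b), the total cost is
$$\tilde O\big((m+nk+T/\Gamma)\,\Gamma+\rho^3T\big)=\tilde O\big((n+m)\,\Gamma+QU^{-\eta/2}\big).$$
This is condition 3 of Definition 2.1, with exponents
$$\frac2{\kappa+1}\qquad\text{and}\qquad\epsilon_{\kappa+1}=\frac{\min(\epsilon_\kappa,\gamma)}{30\kappa^3(\kappa+1)}.$$
The recurrence gives $\epsilon_\kappa=\kappa^{-O(\kappa)}$ and $\epsilon_\kappa\le2/\kappa$.

**Controlling failure probability.** Since $n,m\le Q$, the bound just proved allows at most $2^{O(d)}$ passes before the first fault. In each such pass, a plain execution makes at most $Q$ inner calls following a fault-free history. It therefore contains an inner fault with negligible probability. By Lemma 2.3(d), the probability of committing such an execution is still negligible.

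If some run would be useful, its plain execution is useful with probability at least $1/2$. Lemma 2.3(c) then bounds the probability of a wrong "none" by $e^{-d^2}$. A union bound over the passes gives a fault probability of $2^{O(d)}2^{-\Omega(d^2)}$, which is negligible. ∎

## 3 Size and Scope of the Speedup

Theorem 1.2 gives a polynomial saving when the number of states is exponential in the depth. This is the case for a problem with $n$ binary decisions and $2^{an}$ states, however small the constant $a$ is. Quantum search over all $2^n$ decision sequences beats the classical table only when $a>1/2$.

The saving is asymptotic. For such a problem, the exponent of $Q$ is $1-(a/2)^{O(1/a)}$, and the time bound uses an exponentially large quantum random-access memory. We make no claim of practical advantage.

We have not determined the best exponent. We also do not know whether the predecessor oracle can be removed, or whether the polynomial dependence on $c_{\max}$ in Theorem 1.3 can be made logarithmic.
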